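\documentclass[12pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\NN}{\mathcal{N}}

\begin{document}

\title{A direct convergence proof for distributed min-max optimization
with application to peak-demand minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we revisit a distributed algorithm of Notarnicola, Franceschelli
and Notarstefano, by which a network of devices minimizes the peak of its total
demand. Their main theorem says that the sum of the local costs tends to the
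optimal peak and that all limit points of the primal iterates are optimal.
Existing analyses convert the algorithm into a subgradient method for an
auxiliary problem, by repeated dualization or by primal decomposition, and then
invoke the convergence theory of that method. We prove the theorem, under its
original assumptions, from one comparison lemma that is read off the local
optimality conditions. The lemma is applied twice: to an optimal solution whose
load has been moved to a single node, and to the best recent iterate. The proof
is elementary and self-contained, and it gives an explicit error bound for the
current iterate.
\end{abstract}

\section{Introduction}

A power grid has to be sized for its highest demand, so demand side management
tries to schedule flexible loads in a way that keeps the peak low. The peak
depends on all the devices at once, whereas each device knows only its own
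constraints and talks only to a few others. This leads to a min-max problem over
a network.

In \cite{conf} Notarnicola, Franceschelli and Notarstefano propose a distributed
algorithm for this problem. They state that it converges in cost and recovers
primal solutions without averaging \cite[Theorem~IV.4]{conf}. The proof is given
in \cite{journal}. It dualizes the problem, makes local copies of the dual
variable, and dualizes again. A minimax theorem and linear programming duality
then identify the algorithm with a subgradient method for the second dual. In
\cite{rsdd} this approach is extended to general coupling constraints.

The shortest earlier route known to us is the primal decomposition analysis in
\cite{camisa}, developed for a closely related algorithm on random graphs.
Adapted to the present set-up, it replaces the problem by an equivalent master
problem in the local value functions, removes the master constraint through the
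incidence matrix, and identifies local multipliers with subgradients. On both
routes one must still invoke a convergence theorem for the subgradient method,
such as \cite[Proposition~3.2.6]{coa}, and then recover the primal solutions.
That theorem does real work, because the cost need not decrease along the
iterations. Its usual proof bounds the iterates, extracts an optimal cluster
point, and shows that the whole sequence tends to it.

Our contribution is a proof that needs none of these reformulations and no
convergence theorem. It introduces no dual function or value function, and it
does not require convergence of the auxiliary variables. We compare the
iterates with an arbitrary feasible choice of all the variables, which we call a
\emph{plan}. Comparison with an explicit optimal plan shows that the best
iterate in a long time window is nearly optimal. Comparison with that best
iterate shows that the last one is nearly as good. Adding the two estimates
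gives an error bound, from which both claims of the theorem follow.

The ingredients have precedents. Inequality \eqref{eq:node} below is the
sensitivity inequality behind primal decomposition
\cite[Section~5.4.4]{nlp}, \cite{camisa}. Lemma~\ref{lem:plans} is a
constructive counterpart of \cite[Lemma~IV.1]{camisa} and
\cite[Proposition~1]{liu}. Telescoping a squared distance is the basic step in
the study of subgradient methods \cite[Section~3.2]{coa}. The use of an earlier
iterate as reference point is borrowed from last-iterate analysis
\cite{shamir,zamani}. In particular, in \cite{beretta} the error of a
constant-step method is split at the best iterate, as ours will be, and the
remaining gap is bounded by a finer geometric argument. What we add is the
observation that these ideas, applied directly to the local problems, suffice
for the whole theorem.

Section~\ref{sec:prelim} fixes two definitions, and Section~\ref{sec:setup}
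recalls the problem and the algorithm. Section~\ref{sec:analysis} contains the
proof. In Section~\ref{sec:application} we evaluate the error bound for the
smart-grid example of \cite{conf}.

\section{Preliminaries}
\label{sec:prelim}

We write $\preceq$ for the componentwise order, $\one$ for the all-ones vector
of $\R^S$, and $\|\cdot\|$ for the Euclidean norm.

\subsection{Primal-Dual Pairs}

Given a set $Z$ and a map $h:Z\to\R^S$, consider the problem
\begin{equation}
\label{eq:generic}
  \min_{z\in Z,\ \rho\in\R}\ \rho
  \qquad\text{subj. to}\quad h(z)\preceq\rho\one ,
\end{equation}
whose Lagrangian is $\LL(z,\rho,\mu):=\rho+\mu^\top(h(z)-\rho\one)$. As in
\cite{conf}, we call $((\bar z,\bar\rho),\bar\mu)$ a \emph{primal-dual optimal
pair} if $\bar z\in Z$, $\bar\mu\succeq0$ and
\[
  \LL(\bar z,\bar\rho,\mu)\le\LL(\bar z,\bar\rho,\bar\mu)\le\LL(z,\rho,\bar\mu)
  \qquad\text{for all } z\in Z,\ \rho\in\R,\ \mu\succeq0 .
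\]
Such a pair satisfies
\begin{equation}
\label{eq:pair}
  h(\bar z)\preceq\bar\rho\one,\qquad
  \one^\top\bar\mu=1,\qquad
  \bar\rho\le\bar\mu^\top h(z)\ \text{ for all } z\in Z .
\end{equation}
The first relation holds because $\LL(\bar z,\bar\rho,\cdot)$ is bounded above
on $\mu\succeq0$. The second holds because $\LL(\bar z,\cdot,\bar\mu)$ has slope
$1-\one^\top\bar\mu$ and is bounded below on $\R$. The third is the inequality
$\LL(\bar z,\bar\rho,0)\le\LL(z,0,\bar\mu)$.

\subsection{Step-Size}

\begin{assumption}
\label{ass:step}
The numbers $\gamma(t)\ge0$, $t=0,1,\dots$, satisfy $\sum_t\gamma(t)=\infty$ and
$\sum_t\gamma(t)^2<\infty$.
\end{assumption}

This is the assumption of \cite{conf}, whose further condition $\gamma(t)\to0$
is implied. We set
\[
  \sigma(m):=\Big(\sum_{t\ge m}\gamma(t)^2\Big)^{1/2},
\]
so that $\sigma(m)$ is nonincreasing and tends to $0$.

\section{Problem Set-up and Distributed Algorithm}
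\label{sec:setup}

\subsection{Min-max problem over a network}

The nodes $1,\dots,N$ form a connected undirected graph. Its edge set $\EE$
consists of ordered pairs and contains $(j,i)$ whenever it contains $(i,j)$. Let
$\NN_i:=\{j\mid(i,j)\in\EE\}$. Node $i$ holds a nonempty compact convex set
$X_i\subseteq\R^S$ and convex functions $g_{i1},\dots,g_{iS}:\R\to\R$. Its
decision $x^i\in X_i$ produces the load profile
$g_i(x^i):=[g_{i1}(x^i_1),\dots,g_{iS}(x^i_S)]^\top$. With $x=(x^1,\dots,x^N)$
and $X:=X_1\times\dots\times X_N$, the network has to solve
\begin{equation}
\label{eq:problem}
  P^\star:=\min_{x\in X}F(x),\qquad
  F(x):=\max_{s\in\{1,\dots,S\}}\ \sum_{i=1}^N g_{is}(x^i_s).
\end{equation}
Convex functions on $\R$ are continuous, so $F$ is continuous and the minimum is
attained.

\subsection{Algorithm description}

Each $(i,j)\in\EE$ carries a vector $\lambda^{ij}\in\R^S$, which can be pictured
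as load that node $i$ takes over from node $j$. We stack these vectors into
$\lambda$ and denote the net load taken over by node $i$ by
\[
  y^i(\lambda):=\sum_{j\in\NN_i}(\lambda^{ij}-\lambda^{ji}).
\]
The algorithm is recalled in the following table. We allow any initial value
$\lambda(0)$ and any choice among the primal-dual optimal pairs.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Primal Min-Max Dual Subgradient} \cite{conf} (node $i$, iteration
$t=0,1,\dots$)

\smallskip
1) Receive $\lambda^{ji}(t)$, $j\in\NN_i$, and find a primal-dual optimal pair
$\big((x^i(t+1),\rho^i(t+1)),\mu^i(t+1)\big)$ of
\begin{equation}
\label{eq:local}
  \min_{x^i\in X_i,\ \rho^i\in\R}\ \rho^i
  \qquad\text{subj. to}\quad g_i(x^i)+y^i(\lambda(t))\preceq\rho^i\one .
\end{equation}
2) Receive $\mu^j(t+1)$, $j\in\NN_i$, and set
\begin{equation}
\label{eq:update}
  \lambda^{ij}(t+1)=\lambda^{ij}(t)-\gamma(t)\big(\mu^i(t+1)-\mu^j(t+1)\big),
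  \qquad j\in\NN_i .
\end{equation}
\end{minipage}}
\end{center}

Step 1 can always be carried out. A convex program has a primal-dual optimal
pair if it has a minimizer and a feasible point at which its inequality
constraints are strict \cite[Propositions~5.1.6 and~5.3.1]{nlp}. Problem
\eqref{eq:local} has the former by compactness and the latter by taking $\rho^i$
large. This fact only guarantees that the iterates exist. The analysis uses
nothing about them beyond \eqref{eq:pair}, $\mu^i(t+1)\succeq0$ and
\eqref{eq:update}.

\section{Algorithm Analysis}
\label{sec:analysis}

Each $\lambda^{ij}$ enters $y^i$ with a plus sign and $y^j$ with a minus sign.
Hence, for all $\lambda$ and all $\mu^1,\dots,\mu^N\in\R^S$,
\begin{equation}
\label{eq:parts}
  \sum_{i=1}^N y^i(\lambda)=0,\qquad
  \sum_{i=1}^N(\mu^i)^\top y^i(\lambda)
  =\sum_{(i,j)\in\EE}(\mu^i-\mu^j)^\top\lambda^{ij}.
\end{equation}

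\begin{definition}
A \emph{plan} is a triple $(x,\rho,\lambda)$, with $x\in X$ and $\rho\in\R^N$,
such that
\begin{equation}
\label{eq:plan}
  g_i(x^i)+y^i(\lambda)\preceq\rho^i\one,\qquad i=1,\dots,N .
\end{equation}
Its \emph{cost} is $\sum_i\rho^i$.
\end{definition}

By \eqref{eq:pair}, iteration $t$ produces a plan
$(x(t+1),\rho(t+1),\lambda(t))$. We denote its cost by
\[
  R(t):=\sum_{i=1}^N\rho^i(t+1).
\]
The first lemma relates plans to problem \eqref{eq:problem}.

\begin{lemma}
\label{lem:plans}
Every plan satisfies $P^\star\le F(x)\le\sum_i\rho^i$. There is a plan
$(x^\star,\rho^\star,\lambda^\star)$ of cost $P^\star$.
\end{lemma}

\begin{proof}
Summing \eqref{eq:plan} over $i$ and using \eqref{eq:parts} gives
$\sum_i g_i(x^i)\preceq(\sum_i\rho^i)\one$, which proves the first claim.

For the second, let $x^\star$ solve \eqref{eq:problem} and move all the load to
node $1$. That is, start from $\lambda^\star=0$ and, for each $i\ne1$, add
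$g_i(x^{\star i})$ to the vector on every edge of a path directed from $1$ to
$i$. This adds $g_i(x^{\star i})$ to $y^1$, subtracts it from $y^i$, and leaves
the other $y^j$ unchanged. In the end the left side of \eqref{eq:plan} is
$\sum_i g_i(x^{\star i})\preceq P^\star\one$ at node $1$ and is zero elsewhere.
Take $\rho^\star=(P^\star,0,\dots,0)$.
\end{proof}

The second lemma compares the iterates with any plan. Let $L:=2|\EE|$.

\begin{lemma}
\label{lem:compare}
Let $(x,\rho,\lambda)$ be a plan of cost $r$. For all integers $t\ge0$ and
$0\le a\le b$,
\begin{gather}
  R(t)-r\le\sqrt L\,\|\lambda(t)-\lambda\| ,
  \label{eq:near}\\
  \|\lambda(b)-\lambda\|^2+2\sum_{t=a}^{b-1}\gamma(t)\big(R(t)-r\big)
  \le\|\lambda(a)-\lambda\|^2+L\sigma(a)^2 .
  \label{eq:telescope}
\end{gather}
\end{lemma}

\begin{proof}
Fix $t$, write $\mu^i$ for $\mu^i(t+1)$, and let $d$ stack the vectors
$\mu^i-\mu^j$, $(i,j)\in\EE$. By \eqref{eq:pair} each $\mu^i$ is a probability
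vector. Thus $\|\mu^i-\mu^j\|^2\le\|\mu^i\|^2+\|\mu^j\|^2\le2$, and
$\|d\|^2\le L$. The last relation in \eqref{eq:pair}, followed by
\eqref{eq:plan}, gives
\begin{equation}
\label{eq:node}
  \rho^i(t+1)\le(\mu^i)^\top\big(g_i(x^i)+y^i(\lambda(t))\big)
  \le\rho^i+(\mu^i)^\top y^i(\lambda(t)-\lambda).
\end{equation}
Summing over $i$ and using \eqref{eq:parts}, we get
\[
  R(t)-r\le d^\top(\lambda(t)-\lambda).
\]
This implies \eqref{eq:near} by the Cauchy--Schwarz inequality. Since
$\lambda(t+1)=\lambda(t)-\gamma(t)d$, it also implies
\[
  \|\lambda(t+1)-\lambda\|^2
  \le\|\lambda(t)-\lambda\|^2-2\gamma(t)\big(R(t)-r\big)+L\gamma(t)^2 .
\]
Summing over $t=a,\dots,b-1$ yields \eqref{eq:telescope}.
\end{proof}

Two choices of plan now give \cite[Theorem~IV.4]{conf}, together with an error
bound.

\begin{theorem}
\label{thm:main}
Let $\{(x^i(t),\rho^i(t))\}$, $i=1,\dots,N$, be generated by
\eqref{eq:local}--\eqref{eq:update} under Assumption~\ref{ass:step}. Then
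$\sum_i\rho^i(t)\to P^\star$, and every limit point of $\{x(t)\}$ is feasible
and optimal for \eqref{eq:problem}. Moreover, let
$C:=\frac12\big(\|\lambda(0)-\lambda^\star\|^2+L\sigma(0)^2\big)$. Whenever
$0\le m\le T$ and $\sum_{t=m}^T\gamma(t)>0$,
\begin{equation}
\label{eq:bound}
  P^\star\le F(x(T+1))\le R(T)
  \le P^\star+\frac{C}{\sum_{t=m}^T\gamma(t)}+L\sigma(m).
\end{equation}
\end{theorem}

\begin{proof}
The first two inequalities in \eqref{eq:bound} hold by Lemma~\ref{lem:plans}.
For the third, let $k$ minimize $R(t)$ over $t\in\{m,\dots,T\}$.

First use the optimal plan in \eqref{eq:telescope}, with $a=0$ and $b=T+1$. This
gives $\sum_{t=0}^T\gamma(t)(R(t)-P^\star)\le C$. All terms are nonnegative, so
\begin{equation}
\label{eq:best}
  R(k)-P^\star\le\frac{C}{\sum_{t=m}^T\gamma(t)} .
\end{equation}

Next use the plan of iteration $k$ in \eqref{eq:telescope}, with $a=k$ and
$b=T$. The sum on the left is nonnegative by the choice of $k$, and the distance
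on the right is zero. Hence
$\|\lambda(T)-\lambda(k)\|^2\le L\sigma(k)^2\le L\sigma(m)^2$, and
\eqref{eq:near} gives
\begin{equation}
\label{eq:last}
  R(T)-R(k)\le L\sigma(m).
\end{equation}

Adding \eqref{eq:best} and \eqref{eq:last} proves \eqref{eq:bound}. Letting
$T\to\infty$ and then $m\to\infty$, we find $\limsup_T R(T)\le P^\star$.
Therefore both $R(T)=\sum_i\rho^i(T+1)$ and $F(x(T+1))$ tend to $P^\star$. Since
$X$ is closed and $F$ is continuous, every limit point $\bar x$ of $\{x(t)\}$
lies in $X$ and satisfies $F(\bar x)=P^\star$.
\end{proof}

\begin{remark}[Limit points taken node by node]
By the theorem and the compactness of $X$, every limit point $\hat x^i$ of a
single sequence $\{x^i(t)\}$ is the $i$-th block of an optimal solution. More is
true: $\hat x=(\hat x^1,\dots,\hat x^N)$ is optimal even if the nodes take their
limits along unrelated subsequences. This supplement follows from
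Lemma~\ref{lem:compare} and the classical cluster-point argument.

Indeed, \eqref{eq:telescope} for the optimal plan shows that $\lambda(t)$ is
bounded. Each $\rho^i(t)$ is then bounded below by its constraint, and bounded
above because the sum converges. So a subsequence of the plans produced by the
algorithm converges to a plan $(\bar x,\bar\rho,\bar\lambda)$ of cost $P^\star$.
For this plan \eqref{eq:telescope} gives
$\|\lambda(b)-\bar\lambda\|^2\le\|\lambda(a)-\bar\lambda\|^2+L\sigma(a)^2$ for
all $b\ge a$. Taking $a$ along the subsequence shows that
$\lambda(t)\to\bar\lambda$, and then \eqref{eq:node} gives
$\limsup_t\rho^i(t)\le\bar\rho^i$. Passing to the limit in the constraint of
node $i$, along its own subsequence, yields
$g_i(\hat x^i)+y^i(\bar\lambda)\preceq\bar\rho^i\one$. Thus
$(\hat x,\bar\rho,\bar\lambda)$ is a plan of cost $P^\star$, and $\hat x$ is
optimal by Lemma~\ref{lem:plans}. \hfill$\square$
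\end{remark}

\section{Application to Peak-Demand Minimization}
\label{sec:application}

In \cite{conf} the algorithm is simulated on thermostatically controlled loads.
There $g_i(x^i)=x^i$, so $F(x(t))$ is the peak demand that results if the
devices stop and apply their current schedules. In our indexing the step-size is
$\gamma(t)=(t+1)^{-\alpha}$ with $\alpha=0.8$.

For any $\alpha\in(\frac12,1)$ and $T\ge1$, the choice $m=\lceil T/2\rceil$
gives
\[
  \sum_{t=m}^T\gamma(t)\ge\frac T2\,(T+1)^{-\alpha},\qquad
  \sigma(m)^2\le\int_m^\infty u^{-2\alpha}\,du=\frac{m^{1-2\alpha}}{2\alpha-1}.
\]
By \eqref{eq:bound}, the peak of the current schedules exceeds $P^\star$ by
$O(T^{\alpha-1}+T^{1/2-\alpha})$. This is $O(T^{-1/5})$ for $\alpha=0.8$ and
$O(T^{-1/4})$ for $\alpha=0.75$. We do not claim that these worst-case rates are
sharp. A faster decay is observed in the simulation of \cite{conf}, and rates
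for the related algorithm on random graphs can be found in \cite{camisa}.

\section{Conclusions}

We have derived the convergence theorem of \cite{conf} by comparing the iterates
with two plans, an optimal one and the best one in a recent window. Convergence
of the cost and primal recovery both follow from the single estimate
\eqref{eq:bound}. The role of each hypothesis is visible. Connectivity lets the
load be moved to one node, and the two step-size conditions make the two error
terms vanish. Convexity serves only to provide the local primal-dual pairs and
the continuity of the loads.

\end{document}
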